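# ON THE LOSS OF LINEAR SYMMETRIZATIONS OF THE TRAVELLING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

If a distance matrix $C$ satisfies the triangle inequality and has degree of asymmetry at most $\varrho$, then replacing it by $\frac12(C+C^T)$ distorts the optimal tour length by a factor of at most $(1+\varrho)/2$. We prove that, for fixed $\varrho>1$, no linear transformation into a symmetric problem with the triangle inequality attains a smaller constant, unless it turns $n$ towns into $n^{\Omega(n)}$ towns. The bound persists if the triangle inequality may be restored by shortest paths and if the best of $2^{o(n)}$ transformations is taken.

**1. Introduction.** Let $C=(c_{ij})$ be the matrix of distances between $n$ towns. We write $V_C(T)$ for the length of a tour $T$ and $\operatorname{opt}(C)$ for the least such length. The matrix is *metric* if it is non-negative and satisfies the triangle inequality. It is *pseudosymmetric* if each row has the same sum as the corresponding column. Its degree of asymmetry is at most $\varrho$ if

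$$c_{ji}\le \varrho c_{ij}\quad\text{for all } i\ne j. \tag{1}$$

Körner [10] showed that every metric matrix has a pseudosymmetric equivalent with the same tour lengths and with $\varrho\le n-1$. By solving the problem for $C+C^T$, he converted any approximation ratio $\lambda_{\rm s}$ for symmetric problems into the ratio

$$\lambda_{\rm as}=\tfrac12(1+\varrho)\lambda_{\rm s}. \tag{2}$$

This improved an estimate of [5]; see also [7]. The same factor appears in [2], where the shorter direction of each edge is used. At the end of [10] it is pointed out that the exact transformation of [8], which doubles the number of towns, destroys the triangle inequality.

One may therefore ask whether a transformation with additional towns can keep the triangle inequality and reduce the factor in (2). The asymmetric problem has constant-factor algorithms ([13], [14]), so its computational difficulty does not exclude even a factor independent of $\varrho$. We show that the factor in (2) is nevertheless the best possible in a wide class of transformations, unless their size is a positive power of the number of tours.

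We know of no earlier lower bound for such a class. The tight examples in [2] concern particular algorithms, and the bounds in [9] concern $(\min,+)$ circuits on arbitrary non-negative weights. Closest in method are the monotone circuit bounds for matching in [12] and [3]. Here, however, the inputs are metric and the transformation may subtract distances.

**2. Symmetrizations.** Fix $\varrho>1$. Let $\mathcal C=\mathcal C_n(\varrho)$ be the cone of pseudosymmetric metric matrices satisfying (1). A *form* is an affine function of $C$ which is non-negative on $\mathcal C$. Its coefficients may have either sign.

Definition. A *symmetrization of order $s$* is a connected undirected multigraph $G$, independent of $C$, whose edges have lengths

$$d_e(C)=\varphi_e\big(\ell_{e1}(C),\dots,\ell_{es}(C)\big).$$

Here the $\ell_{ei}$ are forms, and $\varphi_e:\mathbb R_+^s\to\mathbb R_+$ is non-decreasing and positively homogeneous of degree 1. The vertices of $G$ are the new towns, and $G(C)$ is the matrix of their shortest-path distances. A list $G_1,\dots,G_I$ of symmetrizations has *loss at most $\sigma$* if

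$$\operatorname{opt}(C)\le\min_i\operatorname{opt}(G_i(C))\le\sigma\operatorname{opt}(C)\quad\text{for all }C\in\mathcal C. \tag{3}$$

Every affine map from $\mathcal C$ to symmetric metric matrices of any size is a symmetrization of order 1, with $G$ complete. Order 2 allows the minimum, the maximum and the geometric mean of $c_{ij}$ and $c_{ji}$.

The single symmetrization $\frac12(C+C^T)$ gives each tour the mean length of its two directions. Hence its loss is at most $(1+\varrho)/2$, and this is the source of (2). In (3) we do not even require that a tour can be recovered.

THEOREM. *For all $\varrho>1$, $\sigma<(1+\varrho)/2$ and $s\ge1$ there is $\delta>0$ with the following property. For large $n$, no list of at most $2^{\delta n}$ symmetrizations of order $s$, each with at most $n^{\delta n}$ edges, has loss at most $\sigma$ on $\mathcal C_n(\varrho)$.*

Remarks. 1. The bound on the number of edges is sharp up to the value of $\delta$. Join two vertices by one edge of length $\frac12V_C(T)$ for every tour $T$. This symmetrization has $(n-1)!$ edges and loss 1.

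2. The lower bound holds for every class containing $\mathcal C$, for instance for all metric matrices satisfying (1). On the class of all metric matrices, the loss of symmetrizations of fixed order with $n^{o(n)}$ edges therefore tends to infinity.

We shall construct two families of matrices whose optimal values differ by a factor close to $1+\varrho$. After a small symmetrization, the expensive family turns out to have spanning trees almost as short as those of the cheap one. Doubling a tree accounts for the remaining factor 2.

**3. Two families of examples.** Put $M:=1+\varrho$ and fix an integer $q>M$. Throughout, $n$ is large in terms of the numerical parameters only.

A *ring* is a copy of $\mathbb Z_q$ in which a step forward costs 1 and a step backward costs $\varrho$. A *site* is a position on a ring. A *placement* $u$ assigns a site to every town, and several towns may share a site. Define the matrix $C_u$ by

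$$c_{ij}:=1/q+\min\{M,\ \text{least cost of a non-empty walk from }u_i\text{ to }u_j\}.$$

Towns on different rings, and towns on the same site, are at distance $M+1/q$.

The *elementary forms* are the constant 1 and the functions

$$c_{ik}+c_{kj}-c_{ij},\qquad \varrho c_{ij}-c_{ji}$$

with distinct indices. Since $\varrho>1$, their non-negativity implies $c_{ij}\ge0$, so it defines $\mathcal C$ among pseudosymmetric matrices. By Farkas' lemma, every form $\ell$ agrees on pseudosymmetric matrices with a non-negative combination of elementary forms. We fix such a combination, use it to evaluate $\ell$ on all matrices, and denote the sum of its coefficients by $\|\ell\|$.

Walks can be concatenated, and reversing a walk multiplies its cost by at most $\varrho$. Hence the value of an elementary form at $C_u$ lies between $\alpha:=\min\{1,\varrho-1\}/q$ and $\beta:=M(M+1)$. Thus, for every placement,

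$$\alpha\|\ell\|\le\ell(C_u)\le\beta\|\ell\|. \tag{4}$$

We allow up to $n/(8q)$ *frozen* towns, which keep the same sites in all placements. A ring used by them holds either a single town or one town at each position, and it receives no other towns. The remaining towns are *free*, and their number is to be a multiple of $q$.

*The first family.* A *chain* is an ordered $q$-tuple of distinct free towns. It is *intact* in a placement if its towns occupy consecutive positions of one ring, in their order. A *partition* $\pi$ divides the free towns into chains. Placing each chain intact on a ring of its own gives a matrix $C_\pi$.

*The second family.* Take $m$ rings. In the random placement $U$, the free towns choose their sites independently. The ring is chosen uniformly. Independently of the ring, each non-zero position has probability $1/q^2$, and position 0 has the remaining probability. Every site of these rings thus has probability at least $p:=1/(mq^2)$.

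LEMMA 1. (a) *$C_\pi\in\mathcal C$ and $\operatorname{opt}(C_\pi)\le(1+2M/q)n$.*

(b) *Let $0<\gamma<1$ and $m\ge2M^2/(\alpha\gamma)$. With probability tending to 1, there is $X\in\mathcal C$ such that $\operatorname{opt}(X)\ge M(1-4/q)n$ and $\ell(X)\le(1+\gamma)\ell(C_U)$ for all forms $\ell$.*

Proof. (a) Distances on a ring depend only on differences of positions, so $C_\pi$ is pseudosymmetric. By (4) it belongs to $\mathcal C$. Visiting the rings one after another costs at most $n(1+1/q)+\varrho(n/q+q)$.

(b) With probability tending to 1, each ring holds at most $2n/m$ towns, and all but $2n/q$ towns have position 0. Then every tour has at least $(1-4/q)n$ steps longer than $M$. Apply the transformation of [10]:

$$x_{ij}:=c_{ij}-z_i+z_j,\qquad z_i:=\frac1{2n}\sum_{j\ne i}(c_{ij}-c_{ji}).$$

It preserves tour lengths, and $X$ is pseudosymmetric because $\sum z_i=0$. Only towns on the ring of $i$ contribute to $z_i$, so $|z_i|\le\varrho/m$. Therefore each elementary form changes by at most $2M^2/m\le\gamma\alpha$, and (4) gives the remaining assertions. ∎

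For a set $W$ of disjoint chains, let $\langle W\rangle$ be the set of their towns. Let $P_0$ be the uniform distribution on partitions. We call a distribution $P$ on partitions *diffuse* if, for all $W$,

$$P(W\subseteq\pi)\le\psi(W):=2^{|W|}P_0(W\subseteq\pi).$$

For a single symmetrization it would suffice to take $P=P_0$.

Let $H$ consist of at most $n/(8q)$ disjoint chains, and fix $h\le n/8$ disjoint pairs of free towns outside $\langle H\rangle$. If $P$ is diffuse, then

$$P(H\subseteq\pi,\text{ and }h\text{ different chains of }\pi\text{ contain one pair each})\le\psi(H)(4q/n)^h. \tag{5}$$

Indeed, this event is a disjoint union of events $H\cup W\subseteq\pi$ with $|W|=h$, so passing to $P_0$ costs a factor $2^{|H|+h}$. Under $P_0$, given $H$, put the $2h$ towns into vacant places of the other chains one by one. At least $n/2$ places are always vacant. Hence the second town of a pair joins the first with probability at most $2q/n$.

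**4. A comparison of the two families.** In Lemmas 2–5, $P$ is an arbitrary diffuse distribution, and the constants do not depend on it.

Let $\|\ell\|=1$. For a chain $Z$, let $\omega_\ell(Z)$ be the total coefficient in $\ell$ of the elementary forms involving at least two towns of $Z$.

LEMMA 2. *Let $0<\theta,\kappa<1/2$. With $P$-probability at least $1-n^{-\theta\kappa n/3}$, the values $\omega_\ell(Z)$, $Z\in\pi$, that do not exceed $1/(\kappa n)$ have sum at most $\theta$.*

Proof. If the sum exceeds $\theta$, then at least $h:=\lceil\theta\kappa n/2\rceil$ chains have $\omega_\ell(Z)\ge\theta/(2n)$. Assign to each pair of towns the total coefficient of the elementary forms involving both. These numbers have sum at most 3. Each of the $h$ chains contains a pair whose number is at least $\theta/(q^2n)$, and there are at most $3q^2n/\theta$ such pairs. By (5), the probability of failure is at most $2^{3q^2n/\theta}(4q/n)^h\le n^{-\theta\kappa n/3}$. ∎

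The next lemma is the main step. Its proof uses the maximal core from the sunflower method [1], the planting and resampling of [11], and, as in [3], the distinction between blocks meeting the core once and more than once. To deal with arbitrary weights, we apply these devices to successive groups of chains of rapidly growing size.

LEMMA 3. *For all $q$, $m$ and $0<\theta<1/2$ there is $0<\kappa<1/2$ with the following property. Let $P(\mathcal A)\ge\theta$, and let the chains of each $\pi\in\mathcal A$ have non-negative weights, depending on $\pi$, with sum at most 1. Then $U$ can be coupled with a random $\pi\in\mathcal A$ and a random placement $U'$ so that:*

(a) *given $\pi$, two towns of different chains share a ring in $U'$ with probability $1/m$;*

(b) *the expected total weight of the spoiled chains of $\pi$ is at most $\theta$.*

*Here a chain is called spoiled if $U$ and $U'$ differ on it, or if it has weight at least $1/(\kappa n)$ and is not intact in $U'$.*

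Proof. Take an integer $L\ge6(q+4)/\theta$ and put $K:=2^L$. Choose $0<\zeta<1$ with $4\sum_{j\ge1}\zeta^{j/K}\le\theta/2$, and define

$$\tau:=\zeta^2(p/2)^{qK},\qquad A:=K^2\tau^{-qK},\qquad \kappa:=\zeta/(64q^9K^4A).$$

*The groups.* Rank the chains of each $\pi\in\mathcal A$ so that their weights are $w_1\ge w_2\ge\dots$, continued by zeros. Then $\sum_{j\ge-L}2^jw_{\lceil2^j\rceil}\le3$. Split this sum according to $j$ modulo $L$. We obtain $b_0\in\{2^{-L},\dots,2^{-1}\}$ such that the numbers $b_k:=K^kb_0$ satisfy

$$\sum_{k\ge0}b_kw_{\lceil b_k\rceil}\le3/L. \tag{6}$$

One value of $b_0$ serves a subset $\mathcal A_0\subseteq\mathcal A$ with $P(\mathcal A_0)\ge\theta/L$. Let $k^*$ be the first index with $b_{k^*}\ge\kappa n$. For $k<k^*$, the *$k$-th group* of $\pi$ is the set of its chains with ranks in $(b_k,b_{k+1}]$. Note that $b_{k^*}<K\kappa n\le n/(8q)$.

*The coupling.* Start with $U^0:=U$. Before stage $k<k^*$ we have a placement $U^k$ and a set $\mathcal A_k$ whose members have the same earlier groups $W_0,\dots,W_{k-1}$. Let $H$ be the union of these groups. All distributions in stage $k$ are conditional on $W_0,\dots,W_{k-1}$.

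S1: Choose, by a fixed rule, an inclusion-maximal set $R$ of towns such that $P(\mathcal B)\ge\tau^{|R|}P(\mathcal A_k)$, where $\mathcal B$ consists of the members of $\mathcal A_k$ whose $k$-th group covers $R$. Let $\mu$ be the distribution of the $k$-th group under $P(\,\cdot\mid\mathcal B)$.

S2: Draw $W'$ from $\mu$ independently of $U^k$, and obtain $U^{k+1}$ by *planting* $W'$ in $U^k$, as follows. The *anchor* of a chain is its first town in $R$, or its first town if it misses $R$. Move each town of the chain which is neither the anchor nor in $R$ to the site it would have if the chain were intact and the anchor stayed in place.

S3: Draw $W_k$ afresh from the conditional distribution of $W'$ given $U^{k+1}$. Let $\mathcal A_{k+1}$ consist of the members of $\mathcal B$ with $k$-th group $W_k$.

Finally, put $U':=U^{k^*}$ and draw $\pi$ afresh from $P(\,\cdot\mid\mathcal A_{k^*})$.

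The pairs $(W_k,U^{k+1})$ and $(W',U^{k+1})$ have the same distribution. By induction, given $W_0,\dots,W_{k-1}$, the placement $U^k$ is distributed as a new copy of $U$ in which these groups have been planted. In particular, the free towns outside $\langle H\rangle$ still have independent sites with the original distribution. Planting gives a town the ring of a town in its own chain. Taking $k=k^*$, we obtain (a).

*Three unlikely events.* In stage $k$ write $b:=b_k$, $r:=b_{k+1}=Kb$ and $x:=r/n\le K\kappa$. Suppose that

$$P(\mathcal A_k)\ge(b/n)^{2b}\psi(H). \tag{7}$$

For $k=0$ this holds when $n$ is large. Since $|R|\le qr$, it follows that

$$P(\mathcal B)\ge(x^2/A)^b\psi(H). \tag{8}$$

Consider the following events:

(i) $\langle W_k\rangle$ and $\langle W'\rangle$ share at least $b$ towns outside $R$;

(ii) at least $3b$ chains of $W_k$ have two or more towns in $R$;

(iii) inequality (7) fails for $k+1$.

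By the maximality of $R$, a set $D$ disjoint from $R$ is covered by a sample from $\mu$ with probability at most $\tau^{|D|}$. For two independent samples from $\mu$, event (i) would therefore have probability at most $2^{qr}\tau^b$.

Let $Q$ be the distribution of $U^k$, and let $f_W$ be the density, relative to $Q$, of the placement obtained by planting $W$. Then $f_W\le p^{-qr}$. With $f:=\sum_W\mu(W)f_W$, the triple $(W',U^{k+1},W_k)$ takes a value $(W',u,W)$ with probability

$$\mu(W')\mu(W)\,Q(u)\,f_{W'}(u)f_W(u)/f(u).$$

The placements with $f(u)<\zeta^b$ contribute at most $\zeta^b$ altogether. The others contribute at most $\mu(W')\mu(W)p^{-qr}\zeta^{-b}$ for each pair $(W',W)$. Thus (i) has probability at most

$$\zeta^b+(2/p)^{qr}\tau^b\zeta^{-b}=2\zeta^b.$$

For (ii), put $h:=\lceil3b\rceil\le r$. There are at most $(qr)^{2h}/h!$ sets of $h$ disjoint pairs in $R$. By (5), (8) and $h!\ge(h/3)^h$, the probability is at most

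$$(4q^3Kx)^{3b}(A/x^2)^b\le\zeta^b.$$

For (iii), note that $\mu(W_k)=P(\mathcal A_{k+1})/P(\mathcal B)$. Summation over the possible groups $W$ gives

$$\sum_W\psi(H\cup W)\le2^r\binom nr\psi(H)\le(6/x)^r\psi(H).$$

Hence the groups with $P(\mathcal A_{k+1})<x^{2r}\psi(H\cup W)$ have total probability at most

$$(6x)^r(A/x^2)^b\le(6x)^{3b}(A/x^2)^b\le\zeta^b.$$

The numbers $Kb_k$ are distinct positive integers. So the probability that one of the three events occurs at some stage is at most $4\sum_k\zeta^{b_k}\le\theta/2$.

*The spoiled chains.* Suppose that none of the events occurs. A chain of $W_k$ with at most one town in $R$ is intact in $U^{k+1}$, and later stages do not touch $W_k$. Fewer than $3b_k$ chains of $W_k$ have more towns in $R$. Stage $k$ moves fewer than $b_k$ towns of $\langle W_k\rangle$, and all earlier stages together move at most $qb_k$ towns. Thus $W_k$ contains at most $(q+4)b_k$ spoiled chains, each of weight at most $w_{\lceil b_k\rceil}$.

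A chain of rank greater than $b_{k^*}$ has weight less than $1/(\kappa n)$. It is spoiled only if one of its towns was moved, and this happens to at most $qb_{k^*}$ chains. By (6), the total spoiled weight is at most $3(q+4)/L\le\theta/2$. This proves (b). ∎

LEMMA 4. *Let $0<\gamma<1$ and $S\ge1$. For every sufficiently large $m$ there is $\delta>0$ with the following property. Let $P(\mathcal A)\ge\gamma$, and assign to each $\pi\in\mathcal A$ at most $S$ forms from a fixed set of at most $n^{2\delta n}$ forms. Then, with probability at least $1-\gamma$ over $U$, there is $\pi\in\mathcal A$ such that all forms assigned to it satisfy*

$$\ell(C_U)\le(1+\gamma)\ell(C_\pi).$$

Proof. We may assume that $\|\ell\|=1$ for all the forms. Put $\theta:=\alpha\gamma^2/(7S\beta)$, let $m\ge1/\theta$, take $\kappa$ from Lemma 3, and put $\delta:=\theta\kappa/(20S)$.

Apply Lemma 2, with $\kappa/(3S)$ in place of $\kappa$, to every form of the set. Delete from $\mathcal A$ the partitions for which its conclusion fails for some form. Their probability tends to 0, so we still have $P(\mathcal A)\ge\theta$.

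For $\pi\in\mathcal A$, add up the elementary expansions of its assigned forms. Define the weight of $Z\in\pi$ as $1/(3S)$ times the total coefficient of the terms involving a town of $Z$. These weights have sum at most 1, so Lemma 3 gives a coupling. A term has the same value at $C_U$ and at $C_\pi$, except in three cases:

1. It involves a town of a spoiled chain. Such terms have expected total coefficient at most $3S\theta$.
2. It involves two towns of a chain $Z$ of weight less than $1/(\kappa n)$. Then $\omega_\ell(Z)\le3S/(\kappa n)$ for each assigned form, so such terms have total coefficient at most $S\theta$.
3. It involves two towns of different chains which share a ring in $U'$. Such terms have expected total coefficient at most $3S/m\le3S\theta$.

By Markov's inequality, with probability at least $1-\gamma$ the exceptional terms have total coefficient at most $7S\theta/\gamma=\gamma\alpha/\beta$. In that event (4) gives $\ell(C_U)\le\ell(C_\pi)+\gamma\alpha\le(1+\gamma)\ell(C_\pi)$ for every assigned form. ∎

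**5. The lower bound.** For a symmetrization $G$, let $\operatorname{mst}(C)$ be the length of a minimum spanning tree of $G$ under the lengths $d_e(C)$. A closed walk through all vertices contains a spanning tree, and a doubled tree yields a tour. Hence

$$\operatorname{mst}(C)\le\operatorname{opt}(G(C))\le2\operatorname{mst}(C). \tag{9}$$

We estimate spanning trees by counting small components, as in [4].

LEMMA 5. *Let $0<\gamma<1$ and $s\ge1$. For every sufficiently large $m$ there is $\delta>0$ such that each symmetrization of order $s$ with at most $n^{\delta n}$ edges satisfies*

$$\mathbb E\operatorname{mst}(C_U)\le(1+\gamma)(1+2\gamma\beta/\alpha)\,\mathbb E_P\operatorname{mst}(C_\pi).$$

Proof. Put $J:=\lceil1/\gamma\rceil$ and take $m$ and $\delta$ from Lemma 4 with $S=sJ$. The symmetrization uses at most $sn^{\delta n}\le n^{2\delta n}$ forms. Let $a_e:=\varphi_e(\|\ell_{e1}\|,\dots,\|\ell_{es}\|)$. By (4), every placement satisfies

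$$\alpha a_e\le d_e(C_u)\le\beta a_e.$$

Let $G_t(C)$ be the spanning subgraph formed by the edges with $d_e(C)\le t$. The greedy algorithm shows that

$$\operatorname{mst}(C)=\int_0^\infty\big(\text{number of components of }G_t(C)-1\big)\,dt. \tag{10}$$

Fix $t$. The components of the spanning subgraph formed by the edges with $\beta a_e\le t$ will be called *clusters*. Choose one cluster as the root, and let $\nu(t)$ be the number of the others. Formula (10), applied to the lengths $\beta a_e$, gives

$$\int_0^\infty\nu(t)\,dt\le(\beta/\alpha)\operatorname{mst}(C_\pi)\quad\text{for every }\pi. \tag{11}$$

For a cluster $B$ other than the root, let $N_B$ be the number of clusters in its component of $G_t(C_\pi)$, with $N_B:=\infty$ if that component contains the root. Define $N'_B$ in the same way for $G_{(1+\gamma)t}(C_U)$. The two graphs have $1+\sum_B1/N_B$ and $1+\sum_B1/N'_B$ components, respectively.

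Let $j\in\{1,\dots,J\}$ be the largest index with $P(N_B\ge j)\ge\gamma$. Whenever $N_B\ge j$, some set of at most $j-1$ edges of $G_t(C_\pi)$ joins $B$ to the root or to $j-1$ other clusters. Assign the forms of these edges to $\pi$. By Lemma 4, with probability at least $1-\gamma$ one such set of edges lies in $G_{(1+\gamma)t}(C_U)$, and then $N'_B\ge j$. Consequently,

$$\mathbb E(1/N'_B)\le1/j+\gamma.$$

On the other hand, $\mathbb E_P(1/N_B)\ge1/j-\gamma$. For $j<J$ this follows from the maximality of $j$, and for $j=J$ the right-hand side is not positive.

Thus the expected number of components of $G_{(1+\gamma)t}(C_U)$ exceeds that of $G_t(C_\pi)$ by at most $2\gamma\nu(t)$. Integration over $t$, with (10) and (11), completes the proof. ∎

Proof of the Theorem. Since $2\sigma<M$, we can choose first $q$ and then $\gamma$ so that

$$2\sigma(1+\gamma)^3(1+2\gamma\beta/\alpha)(1+2M/q)<M(1-4/q). \tag{12}$$

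Take $m$ large enough for Lemmas 1 and 5. Take $\delta$ from Lemma 5, decreased if necessary so that $\delta\le1/(16q^2)$. Suppose that a list of the stated size satisfies (3).

Freeze $n\bmod q$ towns on separate rings. Some member $G$ of the list satisfies

$$\operatorname{opt}(G(C_\pi))\le\sigma\operatorname{opt}(C_\pi)$$

on a set $\mathcal P$ containing at least the fraction $2^{-\delta n}$ of all partitions. We pass to a diffuse distribution by a standard argument (cf. [6]). For a set $W$ of disjoint chains, let $\Delta(W):=P_0(\mathcal P\mid W\subseteq\pi)$. Choose an inclusion-maximal $W_*$ with $\Delta(W_*)\ge2^{|W_*|-\delta n}$. Then $|W_*|\le\delta n$, and $\Delta(W_*\cup W)\le2^{|W|}\Delta(W_*)$ for every set $W$ of further disjoint chains.

Freeze the chains of $W_*$, each intact on its own ring. At most $q+q\delta n\le n/(8q)$ towns are now frozen. The uniform distribution on the members of $\mathcal P$ containing $W_*$ is a diffuse distribution $P$ on the partitions of the remaining towns.

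By Markov's inequality, $\operatorname{mst}(C_U)\le(1+\gamma)\mathbb E\operatorname{mst}(C_U)$ with probability at least $\gamma/(1+\gamma)$. For some such $U$ the matrix $X\in\mathcal C$ of Lemma 1(b) exists, and it satisfies $\operatorname{mst}(X)\le(1+\gamma)\operatorname{mst}(C_U)$. Now (3), (9) and Lemmas 1 and 5 yield

$$\begin{aligned}
M(1-4/q)n&\le\operatorname{opt}(X)\le\operatorname{opt}(G(X))\le2\operatorname{mst}(X)\\
&\le2(1+\gamma)^3(1+2\gamma\beta/\alpha)\,\mathbb E_P\operatorname{mst}(C_\pi)\\
&\le2(1+\gamma)^3(1+2\gamma\beta/\alpha)\,\sigma(1+2M/q)n.
\end{aligned}$$

This contradicts (12). ∎

**6. Concluding remarks.** For fixed $\varrho>1$ and fixed order, the least loss of a symmetrization stays at $(1+\varrho)/2-o(1)$ for every edge budget from $\binom n2$ up to $n^{o(n)}$. It equals 1 when $(n-1)!$ edges are allowed. Thus the algorithm of [10] already uses an asymptotically best transformation of this kind. No attempt has been made to optimize $\delta$.

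The Theorem does not restrict algorithms which treat the asymmetric problem directly, such as those of [13] and [14]. It also leaves two kinds of transformation open: those with auxiliary vertices which the tour need not visit, and those whose graph is computed from $C$ without restriction.
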